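\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\overline{\mathcal{S}}_K}
\newcommand{\Sd}{\mathcal{S}_K}
\newcommand{\Rk}{\mathcal{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Fi}{\mathcal{F}}
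\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\Large\textbf{Optimal Importance Sampling Densities for Several Expectations\\[3pt] beyond Convex Error Criteria}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When one importance sample is used for a vector of expectations, the auxiliary density is chosen to minimise a function of the covariance matrix of the estimator. Beh and Morio proved that, if this function is convex, a solution of a matrix fixed-point equation gives an optimal density. The expected norm of the error is not convex in the covariance, and they left open whether its fixed points can be spurious. We extend their theorem to all criteria that are convex in a square root of the covariance, a class that contains the convex criteria and the risks of all convex losses. In this class, fixed points and local minimisers are globally optimal, the optimal density is unique outside a degenerate case, and a new lower bound has no duality gap. No other continuous monotone criterion has the last property for all integrands. For powers of norms the threshold is the exponent one: below it, spurious fixed points occur for the unbiased estimator, but never for the self-normalised one.
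\end{abstract}

\section{Introduction}\label{sec:intro}

The cell probabilities of a histogram, the entries of a covariance matrix and the probabilities of several failure modes are usually estimated from the same runs of a model. In each case the target is a vector $m:=\E_f\{\psi(X)\}\in\R^K$, where $f$ is a density on $\R^d$.

Importance sampling (IS) averages $f\psi/g$ over $n$ independent draws from an auxiliary density $g$. The estimator $\widehat m_n$ has mean $m$ and a covariance matrix $C(g)/n$. These matrices are only partially ordered, so one fixes an error criterion $\Phi$ and minimises $\Phi\{C(g)\}$. A loss $L(\widehat m_n-m)$ leads, through the central limit theorem, to the criterion $\Phi_L(C):=\E\{L(C^{1/2}\xi)\}$ with $\xi\sim\mathcal N(0,I_K)$.

For the trace, the optimum is proportional to $f\|\psi\|$ \cite{LM25}. The work closest to ours is that of Beh and Morio \cite{BM26}, who study the densities $g_M\propto f\sqrt{\psi^\top M\psi}$. Their main theorem assumes that $\Phi$ is convex and that some matrix $M$ is a subgradient of $\Phi$ at $C(g_M)$. It concludes that $g_M$ is optimal and attains a dual bound $\Lambda(M)$ \cite[Theorem 3.2]{BM26}. Convexity of $\Phi_L$ fails for every norm $L$. For such losses their fixed-point equation is only known to be necessary, their dual bound is at most zero, and they list the exclusion of spurious stationary points as an open problem. For subsampling a finite population, Imberg, Axelson-Fisk and Jonasson \cite[Proposition 1]{IAJ23} had obtained the analogous equation, and they too need convexity to pass from stationarity to optimality. Non-quadratic criteria appear in the work of Coste and Goldman \cite{CG26} on the Wasserstein error of IS, and in the Gaussian-width designs of \cite{KJKJ20}; there the objective is convex in the sampling weights, which it need not be here.

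\paragraph{Main result in brief.} We call $\Phi$ root-convex if $U\mapsto\Phi(UU^\top)$ is convex. This holds for every convex error criterion and for $\Phi_L$ whenever $L$ is convex. We construct a dual bound $\Gamma\ge\Lambda$ and prove that, for any root-convex $\Phi$,
\[
\inf_g\Phi\{C(g)\}\ =\ \sup_M\Gamma(M),
\]
with no assumption of existence, coercivity or differentiability. Moreover, any solution of the fixed-point equation gives a global minimiser (Theorem~\ref{thm:main}). Table~\ref{tab:summary} compares our results with those of \cite{BM26}.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
criterion or loss & \cite{BM26} & this paper\\
\midrule
convex $\Phi$ & no gap if a fixed point exists & no gap; uniqueness; stability\\
convex loss with non-convex $\Phi_L$ & necessary condition & fixed points optimal; no gap\\
$\|x\|^\kappa$, $\kappa<1$, self-normalised IS & necessary condition & fixed points optimal\\
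$\|x\|^\kappa$, $\kappa<1$, unbiased IS & necessary condition & fixed points can be spurious\\
\bottomrule
\end{tabular}
\caption{Status of the fixed-point equation and of the duality gap. In this table the norm is arbitrary.}
\label{tab:summary}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{Optimality and duality for root-convex criteria.} Theorem~\ref{thm:main} also shows that local minimisers are global, identifies the minimiser without differentiability, and bounds from below the cost of using any other density. Root-convexity is necessary for $\Gamma$ to be exact (Proposition~\ref{prop:converse}).
\item \textbf{Spurious fixed points.} Theorem~\ref{thm:loss} determines for which degrees of homogeneity the losses of \cite{BM26} can have spurious fixed points. Proposition~\ref{prop:cert} bounds the excess risk of an approximate fixed point.
\item \textbf{Closed forms.} The allocation equation of \cite{BM26} for histograms has exactly one solution, which is optimal. For the covariance matrix of an elliptical law in relative error, we find the optimal density for the operator and nuclear norms.
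\end{enumerate}

\paragraph{Organisation.} Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:root} contains the dual bound and the main theorem, Section~\ref{sec:loss} turns to losses, Section~\ref{sec:closed} to closed forms, and Section~\ref{sec:discussion} to what remains open. The proofs are in Appendix~\ref{app:proofs}.

\section{The problem}\label{sec:problem}

We keep the notation of \cite{BM26}. The positive-definite and positive-semidefinite $K\times K$ matrices form the sets $\Sd$ and $\Sp$, and $\preceq$ is the Loewner order. We put $h:=f\psi$ and $\Omega:=\{h\neq0\}$, so that $m=\int h$. Relations between functions are meant almost everywhere. A density $g$ belongs to the admissible set $\G$ if $g>0$ on $\Omega$ and $\int_\Omega\|h\|^2/g<\infty$. For such $g$,
\[
S(g):=\int_\Omega\frac{hh^\top}{g},\qquad C(g):=S(g)-mm^\top,\qquad \Rk(g):=\Phi\{C(g)\}.
\]
We call $\Rk(g)$ the risk of $g$, and the problem is to find $\Rk^\star:=\inf_{g\in\G}\Rk(g)$ and the densities that attain it. Local minimisers refer to the $L^1$ distance on $\G$. The asymptotic covariance of the self-normalised estimator is obtained by centring $\psi$, so this estimator corresponds to the case $m=0$.

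We use the following conditions.
\begin{itemize}[leftmargin=3.4em,itemsep=2pt]
\item[\textbf{(A1)}] We have $0<\int\|h\|<\infty$.
\item[\textbf{(A2)}] The criterion $\Phi:\Sp\to\R$ is nondecreasing for $\preceq$.
\item[\textbf{(RC)}] The criterion $\Phi:\Sp\to\R$ is \emph{root-convex}: $U\mapsto\Phi(UU^\top)$ is convex on $\R^{K\times2K}$.
\end{itemize}
Condition (RC) implies (A2) and the continuity of $\Phi$. It holds for any convex $\Phi$ that satisfies (A2), and for $\Phi_L$ when $L$ is convex with polynomial growth (Lemma~\ref{lem:rc}). It is the version for covariance matrices of convexity along couplings, a familiar notion in optimal transport \cite[Chapter 9]{AGS08}.

We say that $\Phi$ is coercive if $\Phi(C)\to\infty$ as $\tr C\to\infty$. Differentiability is always relative to $\Sp$: the gradient at $C$ is a symmetric matrix $M$ such that $\Phi(C')=\Phi(C)+\tr\{M(C'-C)\}+o(\|C'-C\|)$ for $C'\in\Sp$. Under (A2), a gradient belongs to $\Sp$.

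\section{The optimal density for a root-convex error criterion}\label{sec:root}

\subsection{A sharper dual bound}\label{sec:dual}

For $M\in\Sp$, set
\[
Z(M):=\int\sqrt{h^\top Mh},\qquad V(M):=Z(M)^2-m^\top Mm,\qquad g_M:=\frac{\sqrt{h^\top Mh}}{Z(M)}\quad\text{if }Z(M)>0 .
\]
Under (A1) we have $g_I\in\G$. The bound of \cite{BM26} is $\Lambda(M):=V(M)-\Phi^*(M)$, where $\Phi^*(M):=\sup_{C\in\Sp}\{\tr(MC)-\Phi(C)\}$. It comes from minorants of $\Phi$ that are affine in $C$. If $\Phi$ is homogeneous of degree less than one, as is the criterion of a norm, then $\Phi^*(M)=\infty$ for any nonzero $M\in\Sp$, and $\sup\Lambda=0$.

We use instead minorants that are affine in a square root of $C$. For $N,C\in\Sp$, let
\[
\Fi(N,C):=\tr\big\{(N^{1/2}CN^{1/2})^{1/2}\big\},\qquad \Phi^\circ(N):=\sup_{C\in\Sp}\{2\Fi(N,C)-\Phi(C)\}.
\]
The quantity $\Fi(N,C)$ is the largest value of $\E(Y^\top Y')$ over centred random vectors with covariances $N$ and $C$ \cite{OP82}. Our dual bound is
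\begin{equation}\label{eq:Gamma}
\Gamma(M):=2V(M)-\Phi^\circ\{N(M)\},\qquad N(M):=Z(M)\int_{\{Mh\neq0\}}\frac{Mhh^\top M}{\sqrt{h^\top Mh}}-Mmm^\top M .
\end{equation}
The matrix $N(M)$ is finite and positive semidefinite for any $M\in\Sp$, and it equals $MC(g_M)M$ when $g_M\in\G$. The remainder in the bound involves the divergence
\[
D(g_0,g):=\frac12\int\big(\sqrt g-\sqrt{g_0}\big)^2\Big(1+\sqrt{g_0/g}\Big),\qquad 0/0:=0,
\]
which is at least the squared Hellinger distance $\frac12\int(\sqrt g-\sqrt{g_0})^2$.

\begin{proposition}\label{prop:weak}
Assume \textup{(A1)} and \textup{(A2)}. For any $g\in\G$ and $M\in\Sp$,
\[
\Rk(g)\ \ge\ \Gamma(M)+2V(M)\,D(g_M,g)\ \ge\ \Gamma(M)\ \ge\ \Lambda(M),
\]
where the term with $D$ is read as $0$ when $Z(M)=0$.
\end{proposition}

\subsection{Optimality}\label{sec:main}

A non-convex criterion may have no subgradient in $\Sp$ at a given point, so the self-consistency of \cite[Definition 3.1]{BM26} has to be weakened.

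\begin{definition}\label{def:cons}
A matrix $M\in\Sp$ is a \emph{root-subgradient} of $\Phi$ at $C$ if $\Phi(C)+\Phi^\circ(MCM)=2\tr(MC)$. It is \emph{root-consistent} if $Z(M)>0$, $g_M\in\G$, and $M$ is a root-subgradient of $\Phi$ at $C(g_M)$.
\end{definition}

Under (RC), gradients and positive-semidefinite subgradients are root-subgradients (Lemma~\ref{lem:sub}). Hence the self-consistent matrices of \cite{BM26} are root-consistent, and so are the solutions of $M=\nabla\Phi\{C(g_M)\}$. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)} and \textup{(RC)}.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item There is no duality gap: $\Rk^\star=\sup_{M\in\Sp}\Gamma(M)$.
\item If $M^\star$ is root-consistent, then $g^\star:=g_{M^\star}$ satisfies $\Rk(g^\star)=\Rk^\star=\Gamma(M^\star)$, and
\begin{equation}\label{eq:stab}
\Phi\bigg[\frac{C(g)}{\{1+D(g^\star,g)\}^2}\bigg]\ \ge\ \Rk^\star\qquad\text{for any }g\in\G .
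\end{equation}
\item Every local minimiser of $\Rk$ is a global minimiser. A minimiser exists if $\Phi$ is coercive.
\item If $\Rk^\star>\Phi(0)$, there is at most one minimiser $g^\star$, and it equals $g_M$ for some $M\in\Sp$. This matrix can be chosen root-consistent if $C(g^\star)\in\Sd$. If $\Phi$ is differentiable at $C(g^\star)$, it can be chosen to be the gradient.
\end{enumerate}
\end{theorem}

Part (ii) contains the optimality statement of \cite[Theorem 3.2]{BM26}. For a homogeneous criterion with $\Rk^\star>0$, inequality \eqref{eq:stab} says that $g$ needs at least $\{1+D(g^\star,g)\}^2$ times as many draws as $g^\star$ to reach the same accuracy. The existence statement in (iii) and the form of the minimiser in the differentiable case of (iv) are known \cite[Propositions B.2 and 3.4]{BM26}; they come out of our proof at no extra cost. The case $\Rk^\star=\Phi(0)$ is that of an optimum as good as an exact computation.

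\begin{example}\label{ex:sd}
Let $\Phi(C)=\sum_k\sqrt{C_{kk}}$, which is proportional to the total length of the $K$ marginal confidence intervals. This criterion is concave and root-convex. The risk need not be convex in $g$. Indeed, write $f|_A:=f\ind_A/\Prob_f(A)$; for $K=1$ and $\psi=\ind_A$, the risk of $\alpha f|_A+(1-\alpha)f|_{A^c}$ is $\Prob_f(A)\sqrt{1/\alpha-1}$, which is strictly concave for $\alpha>3/4$. By Lemma~\ref{lem:gram}, $\Phi^\circ(N)$ is $0$ if $\max_kN_{kk}\le1/4$ and infinite otherwise. Optimising the scale of $M$ in Theorem~\ref{thm:main}(i) gives, with $0/0:=0$,
\[
\min_{g\in\G}\sum_k\sqrt{C_{kk}(g)}\ =\ \sup_{M\in\Sp}\frac{V(M)}{\max_k\sqrt{N(M)_{kk}}},
\]
whereas $\sup\Lambda=0$.
\end{example}

The hypothesis of Theorem~\ref{thm:main}(i) cannot be weakened among continuous criteria.

\begin{proposition}\label{prop:converse}
Fix $f$, and let $\Phi$ be continuous and satisfy \textup{(A2)}. If $\Rk^\star=\sup\Gamma$ for every $\psi$ that satisfies \textup{(A1)}, then $\Phi$ is root-convex.
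\end{proposition}

\paragraph{Hidden convexity.} The matrix $C(g)$ is the Gram matrix of the function $ah-sm$ with $a=g^{-1/2}$ and $s=g^{1/2}$. We treat $a$ and $s$ as separate unknowns, subject to $s\ge0$, $as\ge1$ and $\int s^2\le1$. These constraints are convex, of the hyperbolic type used in second-order cone programming \cite{LVBL98}. Since $ah-sm$ is a difference, increasing $a$ may decrease its Gram matrix, so the relaxation could in principle lower the optimal value. Lemma~\ref{lem:lift} shows that it does not: the density proportional to $s/a$ is at least as good as the pair $(a,s)$, in the Loewner order.

\section{From a loss to its optimal density}\label{sec:loss}

In this section $\Phi=\Phi_L$, and we consider the following condition.
\begin{itemize}[leftmargin=3.4em]
\item[\textbf{(B1)}] We have $L=\nu^\kappa$ for a seminorm $\nu$ on $\R^K$ and some $\kappa>0$.
\end{itemize}
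This gives the same criteria as condition (B1) of \cite{BM26}. An even, continuous, quasi-convex loss that is homogeneous of degree $\kappa$ is the $\kappa$-th power of the gauge of $\{L\le1\}$, and a smooth loss is replaced there by its quadratic part. Under uniform integrability, $\Rk(g)$ is the limit of $n^{\kappa/2}\E\{L(\widehat m_n-m)\}$ \cite[Lemma B.3]{BM26}. The criterion $\Phi_L$ is continuous on $\Sp$, differentiable on $\Sd$ and homogeneous of degree $\kappa/2$. It satisfies (A2) by Anderson's inequality \cite{And55}, and it is coercive when $\nu$ is a norm.

\subsection{Fixed points and global optimality}

We call $g\in\G$ a \emph{fixed point} if $\Phi_L$ has a gradient $M$ at $C(g)$, with $Z(M)>0$ and $g=g_M$.

\begin{theorem}\label{thm:loss}
Assume \textup{(A1)} and \textup{(B1)}, let $g^\star$ be a fixed point, and let $g\in\G$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
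\item If $\kappa\ge1$, then Theorem~\ref{thm:main} applies to $\Phi_L$, and
\[
\Rk(g)\ \ge\ \{1+D(g^\star,g)\}^\kappa\,\Rk(g^\star).
\]
\item If $m=0$, then for any $\kappa>0$ we have $\Rk(g^\star)>0$ and
\[
\Rk(g)\ \ge\ \exp\Big(\frac\kappa2\int g^\star\log\frac{g^\star}{g}\Big)\,\Rk(g^\star).
\]
\end{enumerate}
In both cases $g^\star$ is a global minimiser. In contrast, for any $\kappa\in(0,1)$ and any $f$, there is a bounded $\psi:\R^d\to\R^2$ for which the loss $\{|x(1)|+|x(2)|\}^\kappa$ has a fixed point that is not optimal, with positive-definite covariance, and a local minimiser that is not optimal.
\end{theorem}

Part (i) covers the total variation and Kolmogorov losses for histograms, and the operator and nuclear norms for covariance matrices. In particular, the fixed points approximated numerically in \cite[Section 6]{BM26}, whose optimality was not certified there, are global minimisers.

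\paragraph{Why the theorem holds.} Part (i) is \eqref{eq:stab} combined with homogeneity. Part (ii) does not follow from root-convexity. It uses the geometric interpolation between $g^\star$ and $g$, and the Gaussian B-theorem \cite{BL75,CFM04}; see \cite{FP26} for a similar passage from a first-order condition to global optimality in spectral geometry. The counterexample comes from the fact that $t\mapsto\E\{(|\xi_1|+t|\xi_2|)^\kappa\}$ has a finite slope but an infinite negative curvature at $t=0$.

\subsection{Computation}

A computed density solves the fixed-point equation only approximately, and $\Phi^\circ$ is not always explicit. The next bound needs only a gradient of $\Phi$. It plays the role of the efficiency bounds attached to the equivalence theorem of optimal design \cite{KW60}.

\begin{proposition}\label{prop:cert}
Assume \textup{(A1)} and \textup{(RC)}. Let $g_0\in\G$, let $M$ be a root-subgradient of $\Phi$ at $C(g_0)$, and set $q:=h^\top Mh/g_0^2$. Then
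\[
\Rk(g_0)-\Rk^\star\ \le\ 2\min_{c\in\R}\E_{g_0}|q(X)-c| .
\]
The constant $2$ cannot be lowered.
\end{proposition}

The function $q$ is constant at a fixed point. Elsewhere, its mean absolute deviation can be estimated from a sample of $g_0$, up to Monte Carlo error.

\section{Closed-form expressions}\label{sec:closed}

For histograms, \cite[Proposition 5.2]{BM26} derives equation \eqref{eq:alloc} below as a necessary condition. We can now say that it characterises the optimum, also for $1\le r<2$, where $\Phi_L$ is concave.

\begin{corollary}\label{cor:hist}
Let $A_1,\dots,A_K$, $K\ge2$, be a partition of $\R^d$ with $p_k:=\Prob_f(A_k)>0$. Let $\psi_k=\ind_{A_k}$ and $L(x)=\sum_k|x(k)|^r/p_k^\beta$, with $r\ge1$ and $\beta\in\R$. Exactly one probability vector $\alpha$ with positive entries satisfies
\begin{equation}\label{eq:alloc}
\alpha_k^{r+2}(1-\alpha_k)^{2-r}\ \propto\ p_k^{2(r-\beta)},
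\end{equation}
and $\sum_k\alpha_kf|_{A_k}$ is the unique minimiser of $\Rk$ on $\G$.
\end{corollary}

A unique minimiser inherits the symmetries of the problem, and this can determine it even when the loss is not smooth.

\begin{corollary}\label{cor:cov}
Let $d\ge2$, let $f$ have a positive-definite covariance matrix $\Sigma$, and assume that $f(x)$ depends only on $y^\top\Sigma^{-1}y$, where $y:=x-\E_f(X)$. Let $\psi(x)=yy^\top$, seen as a vector of $\R^{d(d+1)/2}$, and let $L(\delta)=\nu(\Sigma^{-1/2}\delta\Sigma^{-1/2})^\kappa$, where $\kappa\ge1$ and $\nu$ is a norm on symmetric matrices that is invariant under orthogonal conjugation. Then the unique minimiser of $\Rk$ is
\[
g^\star\ =\ f\;y^\top\Sigma^{-1}y\,/\,d .
\]
\end{corollary}

Thus, for elliptical laws, the density found in \cite[Lemma 5.1]{BM26} for the Stein loss is also optimal for the operator and nuclear norms of the relative error.

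\section{Discussion}\label{sec:discussion}

\paragraph{Which convexity matters.} A convex loss need not give a criterion that is convex in the covariance, nor a risk that is convex in the density. It always gives a root-convex criterion, and this suffices for global optimality and exact duality. Among powers of norms, spurious fixed points require both an exponent below one and a nonzero centring term $mm^\top$.

\paragraph{Open problems.} We have not proved that the damped fixed-point iteration of \cite{BM26} converges, although Proposition~\ref{prop:cert} provides a stopping rule for it. For a loss, our results concern the asymptotic risk, and the optimal density at a fixed sample size may differ. It would also be useful to know which individual norms admit spurious fixed points when $\kappa<1$.

\appendix
\section{Supporting results and proofs}\label{app:proofs}

Each proof below relies only on those that precede it. Let $\Hs:=L^2(\R^d;\R^K)$, with $\ip uv:=\int u^\top v$. For a vector $u$ of square-integrable functions, $[u]:=\int uu^\top$ is its Gram matrix. By polar decomposition, $u=[u]^{1/2}e$ for some $e$ with $[e]=I$. We set
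\[
F(u):=\Phi([u]),\qquad u\in\Hs,
\]
and write $F^*$ and $\partial F$ for the convex conjugate and the subdifferential of $F$ on $\Hs$.

\begin{lemma}\label{lem:rc}
Under \textup{(RC)}, $\Phi$ is continuous and satisfies \textup{(A2)}, and $F$ is convex and continuous. Condition \textup{(RC)} holds if $\Phi$ is convex and satisfies \textup{(A2)}, or if $\Phi=\Phi_L$ for a convex $L$ with polynomial growth.
\end{lemma}

\begin{proof}
A finite convex function on $\R^{K\times2K}$ is continuous. Composing with $C\mapsto(C^{1/2},0)$ shows that $\Phi$, and hence $F$, is continuous. For $\Delta\in\Sp$, the matrix $(C^{1/2},0)$ is the midpoint of $(C^{1/2},\pm\Delta^{1/2})$, so $\Phi(C)\le\Phi(C+\Delta)$. Any $u_0,u_1\in\Hs$ can be written $u_i=U_ie$ with the same vector $e$ of $2K$ orthonormal functions. Since $F(Ue)=\Phi(UU^\top)$, the function $F$ is convex.

For $U_t:=(1-t)U_0+tU_1$ we have
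\[
U_tU_t^\top=(1-t)U_0U_0^\top+tU_1U_1^\top-t(1-t)(U_1-U_0)(U_1-U_0)^\top,
\]
so a convex nondecreasing $\Phi$ is root-convex. Finally, $\Phi_L(UU^\top)=\E\{L(U\xi')\}$ with $\xi'\sim\mathcal N(0,I_{2K})$, which is convex in $U$ when $L$ is convex.
\end{proof}

The first assertion of the next lemma is classical \cite{OP82}.

\begin{lemma}\label{lem:gram}
For $v\in\Hs$ and $C\in\Sp$, we have $\max\{\ip vu:[u]=C\}=\Fi([v],C)$. Consequently $F^*(2v)=\Phi^\circ([v])$. Moreover $\Phi^\circ$ is nondecreasing for $\preceq$.
\end{lemma}

\begin{proof}
Write $v=N^{1/2}e$ and $u=C^{1/2}e'$ with $N=[v]$ and $[e]=[e']=I$. Then $\ip vu=\tr(N^{1/2}C^{1/2}T)$, where $T:=\int e'e^\top$ has operator norm at most one. Any orthogonal $T$ is obtained from $e'=Te$. The maximum is therefore the nuclear norm of $N^{1/2}C^{1/2}$, which is $\Fi(N,C)$. Taking the supremum over $C$ gives the formula for $F^*$. The same nuclear norm equals $\tr\{(C^{1/2}NC^{1/2})^{1/2}\}$, which is nondecreasing in $N$.
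\end{proof}

\begin{lemma}\label{lem:sub}
Assume \textup{(RC)}, and let $u\in\Hs$ and $C:=[u]$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*,itemsep=0pt]
\item A matrix $M\in\Sp$ is a root-subgradient at $C$ if and only if $2Mu\in\partial F(u)$.
\item If $\Phi$ has gradient $M$ at $C$, then $F$ has gradient $2Mu$ at $u$. In this case, and also when $M\in\Sp$ is a subgradient of $\Phi$ at $C$, the matrix $M$ is a root-subgradient at $C$.
\item If $2v\in\partial F(u)$, there is $M\in\Sp$ such that $v-Mu$ takes its values in $\ker C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $[Mu]=MCM$, the identity of Definition~\ref{def:cons} reads $F(u)+F^*(2Mu)=\ip{2Mu}{u}$. This is the equality case of the Fenchel--Young inequality.

(b) Both claims follow from (a), the convexity of $F$ and the identity
\begin{equation}\label{eq:quad}
\tr\{M([u']-[u])\}=2\ip{Mu}{u'-u}+\ip{M(u'-u)}{u'-u}.
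\end{equation}

(c) If $C=0$, take $M=0$. Otherwise write $u=Be$, where $B\in\R^{K\times r}$ is injective and $[e]=I_r$, and write $B^\top v=Pe'$ with $P:=[B^\top v]^{1/2}$ and $[e']=I_r$. As $F(Be')=F(u)$, the subgradient inequality gives $\ip{v}{Be'}\le\ip{v}{Be}$, that is, $\tr P\le\ip{Pe'}{e}$. Hence
\[
\int\|P^{1/2}(e'-e)\|^2=2\tr P-2\ip{Pe'}{e}\le0,
\]
so that $B^\top v=Pe$. Let $B^+$ be a left inverse of $B$ and $M:=(B^+)^\top PB^+$. Then $B^\top(v-Mu)=0$, and $\ker B^\top=\ker C$.
\end{proof}

From now on (A1) is in force. For $g\in\G$, we set $u_g:=(h-mg)/\sqrt g$ on $\{g>0\}$ and $u_g:=0$ elsewhere. Then $[u_g]=C(g)$ and $F(u_g)=\Rk(g)$. For $M\in\Sp$, we set
\[
z_M:=M^{1/2}\,\frac{h-mg_M}{\sqrt{g_M}}\ \text{ on }\{Mh\neq0\},\qquad z_M:=0\ \text{ elsewhere},\qquad v_M:=M^{1/2}z_M .
\]
Expanding the squares gives $\ip{z_M}{z_M}=V(M)$ and $[v_M]=N(M)$. In particular $V(M)\ge0$ and $N(M)\in\Sp$, and both vanish if $Z(M)=0$. If $g_M\in\G$, then $v_M=Mu_{g_M}$ and $V(M)=\tr\{MC(g_M)\}$.

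\begin{lemma}\label{lem:key}
Let $g\in\G$ and $M\in\Sp$ with $Z(M)>0$. Then $D(g_M,g)<\infty$ and
\[
\ip{v_M}{u_g}\ \ge\ V(M)\,\{1+D(g_M,g)\}.
\]
\end{lemma}

\begin{proof}
Write $Z:=Z(M)$, $\mu:=m^\top Mm$, and $\E_M$ for the expectation under $g_M$. On $\{g_M>0\}\subset\Omega$, put $r:=\sqrt{g/g_M}$ and $b:=m^\top Mh/g_M$. We have $\E_M(r^2)\le1$ and $\E_M(r^{-2})=\tr\{MS(g)\}/Z^2<\infty$. Also $\E_M(b)=\mu$ and, by the Cauchy--Schwarz inequality, $|b|\le Z\sqrt\mu\le(Z^2+\mu)/2$. Since $h^\top Mh=Z^2g_M^2$ and $r+1/r-2\ge0$,
\begin{align*}
\ip{v_M}{u_g}&=\E_M\big\{Z^2/r+\mu r-b\,(r+1/r-2)\big\}-2\mu\\
&\ge\E_M\Big\{Z^2/r+\mu r-\frac{Z^2+\mu}{2}\,(r+1/r-2)\Big\}-2\mu
\ =\ (Z^2-\mu)\Big\{1+\frac12\E_M(1/r-r)\Big\}.
\end{align*}
The set $\{g_M=0\}$ contributes its $g$-mass $1-\E_M(r^2)$ to $2D(g_M,g)$. Therefore
\[
2D(g_M,g)=\E_M\{(r-1)^2(1+1/r)\}+1-\E_M(r^2)=\E_M(1/r-r).\qedhere
\]
\end{proof}

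\begin{proof}[Proof of Proposition~\ref{prop:weak}]
By Lemma~\ref{lem:gram},
\begin{equation}\label{eq:FY}
F(u)\ \ge\ 2\ip{v_M}{u}-\Phi^\circ\{N(M)\}\qquad\text{for any }u\in\Hs .
\end{equation}
Taking $u=u_g$ and using Lemma~\ref{lem:key}, or $v_M=0$ if $Z(M)=0$, gives the first inequality. The second holds because $V(M)\ge0$. For the third, $2\ip{v_M}{u}=2\ip{z_M}{M^{1/2}u}\le V(M)+\tr(M[u])$. Subtracting $F(u)$ and maximising over $u$ yields $\Phi^\circ\{N(M)\}\le V(M)+\Phi^*(M)$.
\end{proof}

Let $\Kc$ be the set of pairs $(a,s)\in L^2(\Omega,\|h\|^2\,\mathrm dx)\times L^2(\R^d)$ such that $s\ge0$, $\int s^2\le1$, and $as\ge1$ on $\Omega$. It is convex, and it is closed because convergent sequences have almost everywhere convergent subsequences. With $ah:=0$ outside $\Omega$, the set
\[
\U:=\{ah-sm:(a,s)\in\Kc\}\subset\Hs
\]
is convex. For $g\in\G$, it contains $u_g$, which comes from the pair $(g^{-1/2},g^{1/2})$.

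\begin{lemma}\label{lem:lift}
Let $(a,s)\in\Kc$ and $u:=ah-sm$. Set $\rho:=s/a$ on $\Omega$, $\rho:=s^2$ elsewhere, and $\lambda:=\int\rho$. Then $\rho\le s^2$, $0<\lambda\le1$, the density $g:=\rho/\lambda$ belongs to $\G$, and
\[
C(g)\ \preceq\ \lambda\,[u].
\]
Under \textup{(RC)}, it follows that $\Rk^\star=\inf_{\U}F$, and that $\Rk$ has a minimiser if $\Phi$ is coercive.
\end{lemma}

\begin{proof}
Let $\theta:=1/(as)$ on $\Omega$ and $\theta:=1$ elsewhere. Then $0<\theta\le1$ and $\rho=\theta s^2$, and $\rho>0$ on $\Omega$. Moreover
\[
[u]\ \succeq\ \int\theta\,uu^\top\ =\ \int_\Omega\frac{hh^\top}{\rho}-2mm^\top+\lambda\,mm^\top ,
\]
where the last integral is finite because $1/\rho=\theta a^2\le a^2$ on $\Omega$. Thus $g\in\G$ and
\[
\lambda[u]\ \succeq\ S(g)-\lambda(2-\lambda)\,mm^\top\ =\ C(g)+(1-\lambda)^2mm^\top .
\]
By (A2) we get $\Rk(g)\le F(u)$, so the two infima agree. If $\Phi$ is coercive, the continuous convex function $(a,s)\mapsto F(ah-sm)$ has bounded sublevel sets on $\Kc$. It then attains its minimum by weak compactness, and the associated density minimises $\Rk$.
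\end{proof}

The next lemma uses the mixing argument of \cite[Proposition 3.4]{BM26}.

\begin{lemma}\label{lem:first}
Let $g\in\G$ and $M\in\Sp$ with $Z(M)>0$. If $\ip{Mu_g}{u_{g'}-u_g}\ge0$ for any $g'\in\G$, then $g=g_M$.
\end{lemma}

\begin{proof}
By \eqref{eq:quad}, $\tr\{MS(g)\}\le\tr\{MS(g')\}$ for any $g'\in\G$. For $g'=(1-\varepsilon)g_M+\varepsilon g$, the right-hand side is at most $Z(M)^2/(1-\varepsilon)$. Letting $\varepsilon\to0$ gives $\int g_M^2/g\le1$, that is, $\int(g_M-g)^2/g\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Root-consistent matrices.} With $C^\star:=C(g^\star)$, we have $N(M^\star)=M^\star C^\star M^\star$ and $V(M^\star)=\tr(M^\star C^\star)$. Root-consistency thus means that $\Rk(g^\star)=\Gamma(M^\star)$, and this value is $\Rk^\star$ by Proposition~\ref{prop:weak}. Inequality \eqref{eq:stab} follows from Lemma~\ref{lem:key} and \eqref{eq:FY} at $u=u_g/\{1+D(g^\star,g)\}$. This proves (ii).

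\emph{Local minimisers and uniqueness.} Let $g_0,g_1\in\G$ and, for $t\in[0,1]$,
\[
(a_t,s_t):=(1-t)\,(g_0^{-1/2},g_0^{1/2})+t\,(g_1^{-1/2},g_1^{1/2})\in\Kc .
\]
Let $\rho_t$, $\lambda_t$ and $g_t$ be given by Lemma~\ref{lem:lift}. By that lemma and the convexity of $F$,
\begin{equation}\label{eq:path}
\begin{aligned}
\Rk(g_t)-\Phi(0)\ &\le\ F\big(\sqrt{\lambda_t}\,\{(1-t)u_{g_0}+tu_{g_1}\}\big)-F(0)\\
&\le\ \sqrt{\lambda_t}\,\big\{(1-t)\Rk(g_0)+t\Rk(g_1)-\Phi(0)\big\}.
\end{aligned}
\end{equation}
As $t\to0$ we have $\rho_t\to g_0$ pointwise, with $\rho_t\le s_t^2\le g_0+g_1$, so $g_t\to g_0$ in $L^1$. If $\Rk(g_1)<\Rk(g_0)$, then \eqref{eq:path} gives $\Rk(g_t)<\Rk(g_0)$ for $t>0$, and $g_0$ is not a local minimiser. Together with Lemma~\ref{lem:lift}, this proves (iii). If $g_0\neq g_1$, then $\lambda_{1/2}\le\int s_{1/2}^2<1$. By \eqref{eq:path} they cannot both be minimisers when $\Rk^\star>\Phi(0)$.

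\emph{A dual vector.} The function $F$ is convex, continuous and bounded below, and $\U$ is convex and nonempty. Under these hypotheses, the Fenchel--Rockafellar theorem \cite[Theorem 1.12]{Bre11} provides $v\in\Hs$ such that
\begin{equation}\label{eq:FR}
\Rk^\star\ =\ \inf_{\U}F\ =\ 2\inf_{u\in\U}\ip vu-F^*(2v),
\end{equation}
all terms being finite.

\emph{Form of the minimiser.} Let $g^\star$ be a minimiser with $\Rk^\star>\Phi(0)$, and put $u:=u_{g^\star}$ and $C:=[u]$. Comparing \eqref{eq:FR} with the Fenchel--Young inequality shows that $2v\in\partial F(u)$ and that $u$ minimises $\ip v\cdot$ on $\U$. In particular $2\ip vu\ge F(u)-F(0)>0$. Let $M$ be as in Lemma~\ref{lem:sub}(c), chosen to be the gradient of $\Phi$ at $C$ if there is one. Suppose that
\begin{equation}\label{eq:same}
\ip{v}{u_g}=\ip{Mu}{u_g}\qquad\text{for any }g\in\G .
\end{equation}
Then $Mu\neq0$, so $Z(M)>0$, and Lemma~\ref{lem:first} gives $g^\star=g_M$.

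If $C\in\Sd$ or $\Phi$ is differentiable at $C$, then $v=Mu$. Hence \eqref{eq:same} holds, and $M$ is root-consistent by Lemma~\ref{lem:sub}(a). In general, any $w\in\ker C$ satisfies $w^\top u=0$, that is, $w^\top h=(w^\top m)g^\star$. If $w^\top m\neq0$ for one such $w$, then $g^\star=g_{ww^\top}$. Otherwise $\ker C$ is orthogonal to $m$ and to the values of $h$, hence to the values of every $u_g$, and \eqref{eq:same} holds again. This proves (iv).

\emph{No duality gap.} By Proposition~\ref{prop:weak}, it remains to show that $\sup\Gamma\ge\Rk^\star$. Let $N:=[v]$, and mark with a tilde the objects attached to the function $\tilde h:=N^{1/2}h$. Then $\G\subset\tilde\G$, and $\tilde C(g)=N^{1/2}C(g)N^{1/2}$ for $g\in\G$. By \eqref{eq:FR} and Lemma~\ref{lem:gram},
\begin{equation}\label{eq:tilde}
\Rk^\star\ \le\ 2\tr\{\tilde C(g)^{1/2}\}-\Phi^\circ(N)
\end{equation}
for any $g\in\G$. If $\tilde h=0$, this gives $\Rk^\star\le-\Phi^\circ(N)\le-\Phi^\circ(0)=\Gamma(0)$, so assume that $\tilde h\neq0$. For $g\in\tilde\G$ and $\delta\in(0,1)$, the mixture $(1-\delta)g+\delta g_I$ lies in $\G$. Letting $\delta\to0$ extends \eqref{eq:tilde} to $\tilde\G$, by dominated convergence.

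Fix $\varepsilon>0$ and let $\Phi_\varepsilon(C):=2\tr\{(C+\varepsilon^2I)^{1/2}\}$. This criterion is coercive. It is root-convex, since $\Phi_\varepsilon(UU^\top)$ is twice the nuclear norm of $(U,\varepsilon I)$. By Lemma~\ref{lem:lift}, some $g\in\tilde\G$ minimises $\Phi_\varepsilon\{\tilde C(\cdot)\}$, and $\tilde u_g$ minimises $\Phi_\varepsilon([\,\cdot\,])$ on the convex set $\tilde\U$. The gradient of $\Phi_\varepsilon$ at $\tilde C:=\tilde C(g)$ is $\tilde M:=(\tilde C+\varepsilon^2I)^{-1/2}\in\Sd$. The first-order condition on $\tilde\U$, Lemma~\ref{lem:sub}(b) and Lemma~\ref{lem:first} give $g=\tilde g_{\tilde M}$. In other words, $g=g_M$ with $M:=N^{1/2}\tilde MN^{1/2}$. Then $v_M=N^{1/2}\tilde M\tilde u_g$, so that
\[
N(M)=N^{1/2}\tilde M\tilde C\tilde MN^{1/2}\preceq N,\qquad
V(M)=\tr(\tilde M\tilde C)\ge\tr(\tilde C^{1/2})-K\varepsilon,
\]
where we used $x/\sqrt{x+\varepsilon^2}\ge\sqrt x-\varepsilon$ for $x\ge0$. Since $\Phi^\circ$ is nondecreasing, \eqref{eq:tilde} yields $\Gamma(M)\ge\Rk^\star-2K\varepsilon$. This proves (i).
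\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
The biconjugate satisfies $\Phi(0)\le F^{**}\le F$. By Lemma~\ref{lem:gram}, $F^{**}(u)=\Psi([u])$ with $\Psi(C):=\sup_N\{2\Fi(C,N)-\Phi^\circ(N)\}$. Thus $\Psi$ is root-convex, $\Psi\le\Phi$ and $\Psi(0)=\Phi(0)$. As $F^{***}=F^*$, the two criteria have the same bound $\Gamma$. By continuity, it suffices to prove that $\Phi(C)\le\Psi(C)$ for $C\in\Sd$.

Split $\R^d$ into $2^K$ cells of equal $f$-probability, and let $\sigma:\R^d\to\{-1,1\}^K$ label them bijectively. For an orthogonal matrix $O$, take $\psi:=C^{1/2}O\sigma$. Then $m=0$ and $C(f)=C$. Let $\bar\alpha(g)$ be the largest mass that $g\in\G$ gives to a cell. The Cauchy--Schwarz inequality on each cell gives
\begin{equation}\label{eq:cells}
C(g)\ \succeq\ C/\{2^K\bar\alpha(g)\}.
\end{equation}

Suppose first that $\Psi(C)>\Psi(0)$. The continuous convex function $F^{**}$ has a subgradient at every point, so by Lemma~\ref{lem:sub} the criterion $\Psi$ has a root-subgradient $M$ at $C$. It is nonzero because $C$ does not minimise $\Psi$. Choose $O$ such that $O^\top C^{1/2}MC^{1/2}O$ is diagonal. Then $\psi^\top M\psi$ is the constant $\tr(MC)>0$, so $g_M=f$, $V(M)>0$ and $\Gamma(M)=\Psi(C)$. By Theorem~\ref{thm:main} for $\Psi$, we have $\sup\Gamma=\Psi(C)$. The hypothesis now provides $g_n\in\G$ with $\Phi\{C(g_n)\}\to\Gamma(M)$. Proposition~\ref{prop:weak} forces $D(f,g_n)\to0$, hence $2^K\bar\alpha(g_n)\to1$. By \eqref{eq:cells}, (A2) and continuity, $\Phi(C)\le\Psi(C)$.

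Suppose next that $\Psi(C)=\Psi(0)$ and that $\Psi$ is not constant. Then $\Psi(tC)>\Psi(0)$ for large $t$. By continuity there are $t>1$ for which $\Psi(tC)-\Psi(0)$ is positive and arbitrarily small. For these, $\Phi(C)\le\Phi(tC)\le\Psi(tC)$ by the first case, so $\Phi(C)\le\Psi(C)$.

Finally, if $\Psi$ is constant, then $\sup\Gamma=\Phi(0)$. The hypothesis and \eqref{eq:cells} give $\Phi(2^{-K}C)\le\Phi(0)$ for any $C\in\Sd$, so $\Phi$ is constant as well.
\end{proof}

For the next lemma we use the strong B-theorem \cite{BL75,CFM04}: if $\gamma$ is the standard Gaussian measure on $\R^n$ and $Q=-Q$ is convex, then $z\mapsto\gamma\{\mathrm{diag}(e^{z_1},\dots,e^{z_n})Q\}$ is log-concave on $\R^n$. We also use Pr\'ekopa's theorem \cite{Pre73}, that marginals of log-concave functions are log-concave. The lemma is elementary for $\kappa\ge1$; we know no reference for $\kappa<1$.

\begin{lemma}\label{lem:B}
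Let $\nu$ be a seminorm on $\R^n$, $A$ a diagonal matrix, $\xi\sim\mathcal N(0,I_n)$ and $\kappa>0$. Then $t\mapsto\E\{\nu(e^{tA}\xi)^\kappa\}$ is convex on $\R$.
\end{lemma}

\begin{proof}
We may assume that $\nu\neq0$. Put $Y_t:=\nu(e^{tA}\xi)$ and $Q:=\{\nu\le1\}$. By the B-theorem, $\Prob(Y_t\le e^\tau)=\gamma(e^{\tau I-tA}Q)$ is log-concave in $(t,\tau)$. For $p\in(0,1)$, the moment
\[
\E(Y_t^{-p})=p\int_\R e^{-p\tau}\,\Prob(Y_t\le e^\tau)\,\mathrm d\tau
\]
is finite, because $\nu$ dominates the absolute value of a nonzero linear form. It is log-concave in $t$ by Pr\'ekopa's theorem. Hence $\E(\log Y_t)=\lim_{p\to0}-p^{-1}\log\E(Y_t^{-p})$ is convex in $t$.

Fix $r>0$, and apply this conclusion on $\R^{n+j}$ to the seminorm $\max\{\nu(x),r\|x'\|/\sqrt j\}$ and the matrix $\mathrm{diag}(A,0)$. It shows that $\E\{\log\max(Y_t,r\zeta_j)\}$ is convex in $t$, where $j\zeta_j^2$ is an independent $\chi^2_j$ variable. We have $\E(\log^2\zeta_j)\le\E\{(\zeta_j-1/\zeta_j)^2\}=2/(j-2)$. Letting $j\to\infty$ and subtracting $\log r$, we find that $\E\{\log_+(Y_t/r)\}$ is convex in $t$. The lemma follows from the identity $y^\kappa=\kappa^2\int_0^\infty\log_+(y/r)\,r^{\kappa-1}\,\mathrm dr$.
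\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
\emph{The case $\kappa\ge1$.} The loss is convex, so $\Phi_L$ is root-convex. The gradient at a fixed point is root-consistent by Lemma~\ref{lem:sub}(b). Part (i) is then \eqref{eq:stab}, since $\Phi_L$ is homogeneous of degree $\kappa/2$.

\emph{The case $m=0$.} Let $M$ be the gradient at $C(g^\star)=S(g^\star)$. Euler's identity gives $\kappa\Rk(g^\star)/2=\tr\{MS(g^\star)\}=Z(M)^2>0$. For a simple function $\theta=\sum_j\theta_j\ind_{B_j}$, with $(B_j)$ a finite partition of $\Omega$, set
\[
S_\theta:=\int_\Omega e^\theta\,\frac{hh^\top}{g^\star}=\sum_je^{\theta_j}T_j,\qquad T_j:=\int_{B_j}\frac{hh^\top}{g^\star}.
\]
With independent $\xi_j\sim\mathcal N(0,I_K)$, we have $\Phi_L(S_{t\theta})=\E\{\nu(\sum_je^{t\theta_j/2}T_j^{1/2}\xi_j)^\kappa\}$. This is convex in $t$ by Lemma~\ref{lem:B}, and its derivative at $0$ is $\int\theta\,h^\top Mh/g^\star=Z(M)^2\int\theta g^\star$. Hence $\Phi_L(S_\theta)\ge\Rk(g^\star)$ when $\int\theta g^\star=0$. By homogeneity, for any simple $\theta$,
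\[
\Phi_L(S_\theta)\ \ge\ \exp\Big(\frac\kappa2\int\theta g^\star\Big)\,\Rk(g^\star).
\]
Take simple functions $\theta^{(n)}$ whose positive and negative parts increase to those of $\log(g^\star/g)$ on $\Omega$. As $e^{\theta^{(n)}}/g^\star\le1/g^\star+1/g$, we have $S_{\theta^{(n)}}\to S(g)$. As $g^\star\log_+(g/g^\star)\le g$, we also have $\int\theta^{(n)}g^\star\to\int g^\star\log(g^\star/g)$. Part (ii) follows from the continuity of $\Phi_L$.

\emph{The counterexample.} Let $\kappa\in(0,1)$. Choose disjoint sets $A_+$ and $A_-$ of $f$-probability $1/4$, and let $A$ be their union. For a constant $c>0$ and $\alpha\in(0,1)$, set
\[
\psi:=(2\ind_{A_+}-2\ind_{A_-},\ c),\qquad g_\alpha:=\alpha f|_A+(1-\alpha)f|_{A^c}.
\]
Then $g_{1/2}=f$ and $C(g_\alpha)=\alpha^{-1}\mathrm{diag}\{1,c^2\tau(\alpha)^2\}$, where $\tau(\alpha):=(\alpha-1/2)/\sqrt{1-\alpha}$. Hence
\[
\varphi_c(\alpha):=\log\Rk(g_\alpha)=-\frac\kappa2\log\alpha+\log J\{c|\tau(\alpha)|\},\qquad J(t):=\E\{(|\xi_1|+t|\xi_2|)^\kappa\},
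\]
with independent standard normal $\xi_1,\xi_2$. Since $\E(|\xi_1|^{\kappa-1})<\infty$, the function $J$ is continuously differentiable on $[0,\infty)$, with $J'>0$. For $t>0$,
\[
J''(t)=\kappa(\kappa-1)\,\E\{\xi_2^2(|\xi_1|+t|\xi_2|)^{\kappa-2}\},
\]
which tends to $-\infty$ as $t\downarrow0$, because $\E(|\xi_1|^{\kappa-2})=\infty$. As $\tau'(1/2)=\sqrt2$, it follows that $\varphi_c''(\alpha)\to-\infty$ as $\alpha\downarrow1/2$.

The right derivative of $\varphi_c$ at $1/2$ is $-\kappa+\sqrt2\,cJ'(0)/J(0)$. Let $c_0>0$ be the value of $c$ at which it vanishes. Then $\varphi_{c_0}(\alpha_1)<\varphi_{c_0}(1/2)$ for some $\alpha_1\in(1/2,1)$. Fix $c>c_0$ close enough to $c_0$ that $\varphi_c(\alpha_1)<\varphi_c(1/2)$. The right derivative at $1/2$ is now positive, and clearly $\varphi_c>\varphi_c(1/2)$ on $(0,1/2)$. Thus $1/2$ is a local minimiser of $\varphi_c$ that is not global. Moreover, the maximum of $\varphi_c$ on $[1/2,\alpha_1]$ is attained at an interior point $\alpha_2$.

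We claim that $g_{\alpha_2}$, which is not optimal, is a fixed point. Its covariance is diagonal and positive definite. The gradient $M$ there is diagonal, because $L$ is invariant under a change of sign of $x(2)$. Its diagonal entries are positive, because $\E\{(\sigma_1|\xi_1|+\sigma_2|\xi_2|)^\kappa\}$ has positive partial derivatives in $\sigma_1,\sigma_2>0$. So $\psi^\top M\psi$ equals a constant $q_1>0$ on $A$ and a constant $q_2>0$ on $A^c$, and
\[
\tr\{MS(g_\alpha)\}=\frac{q_1}{4\alpha}+\frac{q_2}{4(1-\alpha)} .
\]
By the chain rule, $\varphi_c'(\alpha_2)=0$ means that $\sqrt{q_1}/\alpha_2=\sqrt{q_2}/(1-\alpha_2)$, that is, $g_{\alpha_2}=g_M$.

It remains to show that $f$ is a local minimiser on the whole of $\G$. Let $g\in\G$ and $\alpha:=\int_Ag\in(0,1)$. For $w=(-b,1)$ with $b\in\R$, the function $w^\top h$ has integral $c/2$ on $A$ and on $A^c$. The Cauchy--Schwarz inequality on these sets gives
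\[
C_{11}(g)\ge\frac1\alpha=C_{11}(g_\alpha),\qquad w^\top C(g)w\ge\frac{c^2}{4\alpha}+\frac{c^2}{4(1-\alpha)}-c^2=C_{22}(g_\alpha).
\]
Therefore $\mathcal N\{0,C(g)\}$ is the law of $(\sigma_1\xi_1,\ b\sigma_1\xi_1+\sigma_2\xi_2)$ for some $b\in\R$ and $\sigma_k^2\ge C_{kk}(g_\alpha)$. For any $y\in\R$, the variable $|y+\sigma_2\xi_2|$ is stochastically larger than $|\sigma_2\xi_2|$. Conditioning on $\xi_1$ gives $\Rk(g)\ge\Rk(g_\alpha)$. Since $|\alpha-1/2|\le\int|g-f|$, we conclude that $\Rk(g)\ge\Rk(f)$ for $g$ near $f$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cert}]
Let $g\in\G$. With $0/0:=0$, set
\[
k:=\Big(\int\frac{g_0^2}{g_0+g}\Big)^{-1},\qquad \omega:=\frac{k\,g_0}{g_0+g},\qquad \theta:=\frac{k\sqrt{g_0g}}{g_0+g}.
\]
The Cauchy--Schwarz inequality gives $k\le2$. Thus $0\le\theta\le1$, $|\omega-1|\le1$ and $\E_{g_0}(\omega)=1$. Write $\mu:=m^\top Mm$. Since $\int g_0g/(g_0+g)=1-1/k$,
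\[
\ip{Mu_{g_0}}{\theta u_g}=k\int\frac{(h-mg_0)^\top M(h-mg)}{g_0+g}=\E_{g_0}(\omega q)-k\mu+(k-1)\mu=\E_{g_0}(\omega q)-\mu,
\]
while $\ip{Mu_{g_0}}{u_{g_0}}=\E_{g_0}(q)-\mu$. As $[\theta u_g]\preceq[u_g]$, Lemma~\ref{lem:sub}(a) gives, for any $c\in\R$,
\[
\Rk(g)\ \ge\ F(\theta u_g)\ \ge\ \Rk(g_0)+2\,\E_{g_0}\{(\omega-1)(q-c)\}\ \ge\ \Rk(g_0)-2\,\E_{g_0}|q-c| .
\]
For the last assertion, take $K=1$, $\Phi(C)=\sqrt C$, $g_0=f$ and $\psi=\ind_A$ with $p:=\Prob_f(A)\in(0,1/2]$. The excess risk is $\sqrt{p(1-p)}$ and the bound is $\sqrt{p/(1-p)}$. Their ratio tends to one as $p\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hist}]
Here $\Phi_L(C)$ is a positive multiple of $\sum_kC_{kk}^{r/2}p_k^{-\beta}$. A density $g\in\G$ gives each cell a mass $\alpha_k\in(0,1)$, and $C_{kk}(g)\ge p_k^2(1-\alpha_k)/\alpha_k>0$, with equality for $g=\sum_k\alpha_kf|_{A_k}$. So $\Rk(g)>0$, and $\Phi_L$ has at $C(g)$ a diagonal gradient with $M_{kk}\propto C_{kk}(g)^{r/2-1}p_k^{-\beta}$. By Theorem~\ref{thm:main}, there is exactly one minimiser, and it is the only fixed point. The density $g_M$ is the mixture of the $f|_{A_k}$ with weights proportional to $p_k\sqrt{M_{kk}}$. The fixed points are thus the mixtures with $\alpha_k^4\propto p_k^4M_{kk}^2$, which is \eqref{eq:alloc}.
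\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
After an affine change of variables, we may assume that $y=x$ and $\Sigma=I$, so that $f$ is radial. A minimiser $g^\star$ exists because $\Phi_L$ is coercive. Its risk is positive: $C(g^\star)=0$ would mean that $f\,xx^\top=g^\star I$, which is impossible for $d\ge2$. By Theorem~\ref{thm:main}(iv), $g^\star$ is unique and proportional to $f\sqrt P$, where $P:=\psi^\top M\psi$ is a homogeneous polynomial of degree four. For an orthogonal matrix $O$, the density $x\mapsto g^\star(Ox)$ has the same risk as $g^\star$, so it equals $g^\star$. Hence $P(Ox)=P(x)$ on a set of positive Lebesgue measure, and therefore everywhere. It follows that $P$ is a multiple of $\|x\|^4$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGS08} L. Ambrosio, N. Gigli and G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
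\bibitem{And55} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 6:170--176, 1955.
\bibitem{BM26} J. Beh and J. Morio. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831, 2026.
\bibitem{BL75} H. J. Brascamp and E. H. Lieb. Some inequalities for Gaussian measures and the long-range order of the one-dimensional plasma. In \emph{Functional Integration and its Applications}. Clarendon Press, 1975.
\bibitem{Bre11} H. Brezis. \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer, 2011.
\bibitem{CFM04} D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. \emph{J. Funct. Anal.}, 214:410--427, 2004.
\bibitem{CG26} S. Coste and M. Goldman. The Wasserstein cost of importance sampling. arXiv:2605.30055, 2026.
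\bibitem{FP26} D. Faifman and I. Polterovich. The Faber--Krahn position of convex bodies and Gaussian measure inequalities. arXiv:2607.21539, 2026.
\bibitem{IAJ23} H. Imberg, M. Axelson-Fisk and J. Jonasson. Optimal subsampling designs. arXiv:2304.03019, 2023.
\bibitem{KJKJ20} J. Katz-Samuels, L. Jain, Z. Karnin and K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. In \emph{Advances in Neural Information Processing Systems 33}, 2020.
\bibitem{KW60} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.}, 12:363--366, 1960.
\bibitem{LM25} F. Llorente and L. Martino. Optimality in importance sampling: a gentle survey. arXiv:2502.07396, 2025.
\bibitem{LVBL98} M. S. Lobo, L. Vandenberghe, S. Boyd and H. Lebret. Applications of second-order cone programming. \emph{Linear Algebra Appl.}, 284:193--228, 1998.
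\bibitem{OP82} I. Olkin and F. Pukelsheim. The distance between two random vectors with given dispersion matrices. \emph{Linear Algebra Appl.}, 48:257--263, 1982.
\bibitem{Pre73} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\end{thebibliography}

\end{document}
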